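# On the Local Minimization of the Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to compute a local minimizer of the scenario-based value-at-risk (VaR) when the data are in general position. Our main result is that this problem is PLS-complete at every fixed rational confidence level, even when the scenario probabilities are arbitrarily close to uniform. The complexity is governed by the number $r$ of distinct probabilities. With $k$ scenarios, $(1+k/r)^r$ linear programs suffice, and the exponent cannot be made sublinear in $r$ unless the PLS-complete problem ITER can be solved in subexponential time. A small example illustrates the role of the probabilities.

## 1 Introduction

Minimizing the value-at-risk of a portfolio over finitely many scenarios is NP-hard [3]. Pang and Leyffer [15] formulated the problem as a linear program with equilibrium constraints (LPEC) and approached it from two sides. Their lower bounds come from relaxations and branching. Their upper bounds come from a descent procedure, which repeatedly solves a linear program (LP) on a polyhedral piece containing the current portfolio. At a local minimizer of the VaR, none of these LPs has a smaller optimal value. Upper bounding is treated in [15] as the easier task, but the number of descent steps is bounded there only by the number of pieces. The model also allows arbitrary scenario probabilities. This suggests two questions. Can a local minimizer be found efficiently, by any method? Do the probabilities matter?

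Existing work does not settle these questions. Local methods for chance constraints and LPECs come with convergence or finite termination guarantees [5, 9, 11], which do not give polynomial bounds for reaching a local minimizer. Finding a local minimizer is NP-hard for quadratic programs [1] and bilevel linear programs [16], although the latter problem is tractable with one upper-level variable [19]. NP-hardness carries over to the VaR if many scenarios are allowed to tie at one portfolio (Proposition 2.2), but such ties disappear under perturbation. On the positive side, Matoušek [12] showed that in a nondegenerate LP, a basis violating $q+1$ constraints yields one violating exactly $q$ when the cheapest violated constraint is reinstated. Repeating this step produces a local minimizer when the scenarios are equally likely.

We show that this tractability depends on the probabilities being exactly equal. For data in general position and probabilities arbitrarily close to uniform, finding a local minimizer is complete for PLS, the class of polynomial local search problems [10]. A polynomial algorithm for it would therefore solve every problem in that class. The obstacle to proving this is that the only combinatorial constraint in the VaR problem is one knapsack inequality, so slack created in one part of a construction can be spent in any other. We use small differences between the probabilities to control where it is spent.

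Section 2 formulates the problem. Section 3 gives an algorithm that is polynomial for any fixed number of distinct probabilities. Section 4 proves the hardness theorem and shows, conditionally, that the exponent of the algorithm has the right order. Section 5 returns to the example of [15].

## 2 The Local VaR Minimization Problem

Let $X\subset\mathbb R^n$ be a nonempty polytope, given by linear inequalities and contained in the hyperplane $\sum_j x_j=1$. Any polytope can be put in this form by appending a coordinate, after which affine functions on it are linear. Scenario $i\in\{1,\dots,k\}$ has probability $p_i>0$ and loss $\ell_i(x)=x^Ty^i$. All data are rational.

We write $p(F)=\sum_{i\in F}p_i$, and use $F+i$ and $F-i$ for insertion and deletion of an element. For $\beta\in(0,1)$,
$$
\mathrm{VaR}_\beta(x)=\min\{m:\ p(\{i:\ell_i(x)\le m\})\ge\beta\}.
$$
This agrees with the definition in [15]; see [17]. We seek a local minimizer of this function on $X$.

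### 2.1 An Optimality Condition

For a nonempty set $E$ of scenarios, let $g(E)$ be the optimal value of
$$
\mathrm{LP}(E):\qquad \text{minimize } m\quad\text{subject to } x\in X,\quad \ell_i(x)\le m\ \ (i\in E).
$$
Conditions of the following type are familiar; compare [11].

**Lemma 2.1.** If $x$ is a local minimizer and $m=\mathrm{VaR}_\beta(x)$, then one can compute in polynomial time a set $F$ and a nonempty set $B\subseteq F$ such that

- (C1) $\ell_i(x)\le m$ for $i\in F$, and $\ell_i(x)\ge m$ for $i\notin F$;
- (C2) $p(F)\ge\beta>p(F-i)$ for every $i\in B$;
- (C3) $m=g(B)$.

Conversely, if $x\in X$ and $m,F,B$ satisfy these conditions with $\ell_i(x)>m$ for all $i\notin F$, then $x$ is a local minimizer of value $m$.

**Proof.** Choose $F$ inclusion-minimal subject to
$$
\{i:\ell_i(x)<m\}\subseteq F\subseteq\{i:\ell_i(x)\le m\},\qquad p(F)\ge\beta .
$$
Let $B=\{i\in F:\ell_i(x)=m\}$. This set is nonempty by the definition of $m$, and (C1) and (C2) hold. Near $x$ we have $\mathrm{VaR}_\beta\le\max_{i\in F}\ell_i=\max_{i\in B}\ell_i$, with equality at $x$. Thus $x$ minimizes the convex function $\max_{i\in B}\ell_i$ locally, hence globally. This is (C3).

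For the converse, let $x'\in X$ be near $x$ and let $i\in B$. The scenarios whose loss at $x'$ is below $\ell_i(x')$ lie in $F-i$, so $\mathrm{VaR}_\beta(x')\ge\ell_i(x')$. Hence $\mathrm{VaR}_\beta(x')\ge g(B)=m\ge\mathrm{VaR}_\beta(x)$. $\square$

### 2.2 General Position

Ties alone can make the problem hard. The following proof adapts a homogeneity argument used for quadratic programs [1, 14].

**Proposition 2.2.** Without a restriction on ties, finding a local minimizer is NP-hard, even for equal probabilities.

**Proof.** Given a graph with $k$ vertices and an integer $1\le q<k$, consider the polytope
$$
0\le u_i\le t\le1\ \text{ for all vertices } i,\qquad u_i+u_j\ge t\ \text{ for all edges } ij.
$$
Take $\ell_i=3u_i-t$, $p_i=1/k$, and $\beta=1-q/k$. The VaR is positively homogeneous in $(t,u)$, so a nonzero local minimizer has nonpositive VaR. At such a point, $\{i:u_i>t/3\}$ is a vertex cover of size at most $q$. Conversely, such a cover gives a ray on which the VaR is $-t$, so the origin is then not a local minimizer. Any local minimizer therefore decides whether the cover exists. $\square$

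We say that an instance is in *general position* if, for every nonempty $E$ and every optimal solution $(x,m)$ of LP$(E)$, no scenario outside $E$ has $\ell_i(x)=m$.

**Lemma 2.3.** Given an instance and a rational $\delta>0$, one can compute in polynomial time new vectors $y^i$ that change each loss by at most $\delta$ on $X$ and put the instance in general position.

**Proof.** Add $c^Tx+\gamma^{n+i}$ to $\ell_i(x)$, where $c=(\gamma,\dots,\gamma^n)$. With $m'=m-c^Tx$, the new LP$(E)$ minimizes $m'+c^Tx$ subject to $x\in X$ and $\ell_i(x)+\gamma^{n+i}\le m'$ for $i\in E$. Its constraint matrix does not depend on $\gamma$.

If the optimum is not unique, the objective vanishes on an edge direction determined by this matrix. This is a nontrivial polynomial equation in $\gamma$. If a scenario $i\notin E$ ties at a vertex, we obtain another polynomial equation, in which $\gamma^{n+i}$ has coefficient one. By Cramer's rule, all these polynomials have degree and coefficient length bounded by a polynomial in the input size. Cauchy's root bound gives a $\gamma>0$ of polynomial length that is below all their positive roots and is small enough for $\delta$. $\square$

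In general position, the set
$$
\mathrm{cl}(E)=\{i:\ell_i(x)\le m\}
$$
is the same for all optimal solutions $(x,m)$ of LP$(E)$, because these solutions form a convex set.

**Lemma 2.4.** Assume general position. If $(x,m)$ solves LP$(E)$, $\ell_i(x)=m$, and $\mathrm{cl}(E)-i\ne\emptyset$, then $g(\mathrm{cl}(E)-i)<g(E)$.

**Proof.** The pair $(x,m)$ is feasible for LP$(\mathrm{cl}(E)-i)$. It cannot be optimal, since $i$ ties there. $\square$

It follows that, for instances in general position, finding a local minimizer reduces to a problem in PLS. The solutions are the sets $F$ with $p(F)\ge\beta$, and the cost of $F$ is $g(F)$. Solve LP$(F)$ and let $B$ be the set of tied scenarios, so that $g(B)=g(F)$. If some $i\in B$ has $p(\mathrm{cl}(F)-i)\ge\beta$, Lemma 2.4 supplies a better solution. Otherwise Lemma 2.1, applied to $\mathrm{cl}(F)$ and $B$, certifies a local minimizer.

## 3 An Upper Bound

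The following procedure maintains a set $F$ of probability at least $\beta$ and a subset $E$ of retained scenarios. Given $x^0\in X$, start with $F=\{i:\ell_i(x^0)\le\mathrm{VaR}_\beta(x^0)\}$ and $E=\emptyset$, and repeat these steps.

1. Choose $i\in F\setminus E$. Delete from $E$ all scenarios of probability less than $p_i$.
2. Solve LP$(E+i)$, obtaining $(x,m)$ and $F'=\mathrm{cl}(E+i)$.
3. If $p(F')<\beta$, *retain* $i$ by adding it to $E$. If $p(F'-i)\ge\beta$, *release* $i$ by replacing $F$ with $F'-i$. Otherwise stop and return $x$.

**Theorem 3.1.** Assume general position. Suppose that the probabilities take $r$ distinct values, with multiplicities $k_1,\dots,k_r$. The procedure returns a local minimizer $x$ with $\mathrm{VaR}_\beta(x)\le\mathrm{VaR}_\beta(x^0)$. The number of LPs solved is at most
$$
\prod_{c=1}^r(k_c+1)-1\ <\ (1+k/r)^r .
$$

**Proof.** For the analysis, keep a list of the chosen scenarios. When $i$ is chosen, delete all entries of probability less than $p_i$ and append $i$. Probabilities do not increase along the list, so each deletion removes a final segment. The retained entries form $E$. For an entry $i$, let $E_i$ be the set of retained entries preceding it. We claim that between iterations:

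- (a) $E\subseteq F$ and $p(F)\ge\beta$;
- (b) $p(\mathrm{cl}(E_i+i))<\beta$ for each retained entry $i$;
- (c) $g(F)<g(E_i+i)$ for each released entry $i$.

Deletions and retentions preserve these statements. Suppose that $i$ is released. Then $\ell_i(x)=m$, for otherwise $E$ would be nonempty and $(x,m)$ would solve LP$(E)$, giving $\mathrm{cl}(E)=F'$ contrary to (b). Lemma 2.4 yields
$$
g(F'-i)<g(E+i)\le g(F).
$$
Thus the statements persist, and $g(F)$ never increases.

By (b) we have $p(E)<\beta$, so Step 1 is always possible. A released entry $i$ cannot belong to $F$, since $E_i+i\subseteq F$ would contradict (c). Hence the chosen scenario is never already on the list. Count the entries in each probability class, largest probability first. The vector of counts increases lexicographically at every iteration, which proves the bound.

At termination, $p(F')\ge\beta>p(F')-p_i$, and every member of $E$ has probability at least $p_i$. Lemma 2.1 applies with the sets $F'$ and $B=E+i$. Finally, $m\le g(F)\le\mathrm{VaR}_\beta(x^0)$. $\square$

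## 4 A Lower Bound

One might expect the dependence on $r$ to disappear when the probabilities are nearly equal. It does not.

**Theorem 4.1.** Fix a rational $\beta\in(0,1)$. Finding a local minimizer of $\mathrm{VaR}_\beta$ for instances in general position is PLS-complete. For any prescribed rational $\eta\in(0,1]$, which may be part of the input, the hard instances can be chosen with
$$
\frac{1-\eta}{k}\le p_i\le\frac{1+\eta}{k}\qquad\text{for all } i .
$$

The proof uses the set $F$ of Lemma 2.1 as a memory. This set has at most one scenario to spare, and only scenarios of small enough probability can be spared. The more probable ones therefore protect what they store. To advance a computation, we copy its state into more probable scenarios, and then use their protection to replace the less probable ones. The copy can later be erased only under the protection of still more probable scenarios. A counter schedules this reuse, much as checkpoints are scheduled in reversible computation [4].

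### 4.1 The Scenarios

We reduce from ITER, which is PLS-complete [13]; see also [7]. Its input is a Boolean circuit $C$ mapping $\{0,\dots,2^\nu-1\}$ to itself, with $C(0)>0$. The task is to find $z$ with $C(z)>z$ and $C(C(z))\le C(z)$.

A *node* is a pair $d=(t,z)$ of $\nu$-bit integers, viewed as a vector in $\{0,1\}^N$ with $N=2\nu$. It is *active* if $t\le z<C(z)$, and its successor is then $d^+=(t+1,C(z))$. The zero node is active. If $d$ is active and $d^+$ is not, then $z$ solves ITER.

Choose positive integers $L,D$ with $(D+1)^L\ge2^\nu$. For Theorem 4.1, take $L=\nu$ and $D=1$. Let $t_1,\dots,t_L$ be the digits of $t$ in base $D+1$, least significant first.

There is one *register* $(j,u)$ for each $1\le j\le L$ and $1\le u\le D$. Its *level* is $j$, and it is *in use* at $d$ if $u\le t_j$. The *target* of an active node is the register $(j,t_j+1)$, where $j$ is least with $t_j<D$. The target is not in use at $d$. The registers in use at $d^+$ are the target and those of level at least $j$ that are in use at $d$.

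Each scenario receives an integer *rank* $w_i$, which will determine the perturbation of its probability. A *cell* is a pair of scenarios of equal rank, labeled 0 and 1, attached to one of the $N$ coordinates of a node. The rank of a cell is the rank of either member.

| Group | Contents | Rank |
|---|---|---|
| register $R$ of level $j$ | $N$ cells, one per coordinate | $2j+1$ |
| flag $f_R$ of that register | one scenario | $2j$ |
| buffers $W_0,W_1$ | $h+1$ cells each, $K+2$ per coordinate | $1$ |
| fillers | $h+1$ numbered scenarios | $0$ |

Here $K$ is the total rank of all register cells and flags, and $h=N(K+2)-1$.

Let $I$ be the set of these scenarios. Add scenarios $\Psi=\{\psi_1,\dots,\psi_{h-1}\}$ of rank $-w(I)$ and one scenario $*$ of rank $h\,w(I)+h$. Put $J=I\cup\Psi\cup\{*\}$. Call $F\subseteq J$ *sufficient* if
$$
|F|>h,\qquad\text{or}\qquad |F|=h\ \text{ and }\ w(F)\ge h. \tag{1}
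$$
An $h$-set containing $*$ is sufficient. An $h$-set that meets $\Psi$ and omits $*$ is not. Let $F_0$ consist of the scenarios labeled 0 in $h$ cells of $W_0$. This set is sufficient.

### 4.2 The Pieces

We build the feasible set from polynomially many polytopes, called *pieces*. Each piece has variables $a\in[0,1]^J$, an affine function $\theta$ called *time*, and a designated set of *loose* scenarios. A point *holds* $F$ if $a_i=1$ for all $i\in F$. The losses defined below reward late times and put held loose scenarios strictly below the other held ones.

**Main pieces.** Fix a register $R$ of level $j$ and a parity $\pi\in\{0,1\}$. Let $\Lambda$ be the list consisting of the cells of $R$, then $f_R$, then the cells of $W_{1-\pi}$. Let $\kappa=N(2j+1)+2j$ be the total rank of its first $N+1$ entries. The *pool* consists of the scenarios in $W_\pi$ and in the registers other than $R$. Its members of rank less than $2j$ form the *light pool*.

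A main piece is specified by $R$, $\pi$, integers $0\le\tau\le h$, $\sigma\ge1$ and $0\le\phi\le h+1$, and one of three kinds. We require $\tau+\sigma$ to be the total rank of an initial segment $G$ of $\Lambda$. The kinds are:

- *writing:* $\tau<\kappa$, and $G$ is the shortest initial segment of rank greater than $\tau$;
- *erasing:* $\tau\ge\kappa$ and $\sigma\le\bar\sigma$, where $\bar\sigma=2j-1$;
- *closing:* $\tau\ge\kappa$ and $\sigma\le\bar\sigma$, where $\bar\sigma=2j$.

Besides $a$, the piece has variables in $[0,1]$ for the input $d$ and the gates of a Boolean circuit. This circuit computes $d^+$, an in-use bit for each register, and a check bit stating that $d$ is active, has target $R$, and has $t\equiv\pi\pmod 2$. Gates are encoded by the usual linear inequalities [6], which force their correct values whenever $d$ is Boolean. The remaining constraints are as follows.

- (P1) The check bit is 1, and the linear equation $t(d^+)=t(d)+1$ holds.
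- (P2) A cell of $W_\pi$ with coordinate $c$ satisfies $(a_0,a_1)\le(1-d_c,d_c)$. In a cell of a register other than $R$, the sum $a_0+a_1$ is at most that register's in-use bit.
- (P3) A cell in $G$ with coordinate $c$ has $(a_0,a_1)=(1-d_c,d_c)$ if it belongs to $R$, and $(a_0,a_1)=(1-d^+_c,d^+_c)$ if it belongs to $W_{1-\pi}$. If $f_R\in G$, then $a_{f_R}=1$.
- (P4) The first $\phi$ fillers have $a_i=1$. All scenarios not yet mentioned have $a_i=0$.
- (P5) $\sum_i a_i=h+1$ and $\sum_i w_ia_i=h+\sigma$.
- (P6) The sum of $a$ over the light pool is at least 1 in an erasing piece and is 0 in a closing piece.

These constraints imply
$$
\sum_{i\in\text{pool}}w_ia_i=h-\tau. \tag{2}
$$
In an erasing or closing piece, subtracting the two equations in (P5) shows that $\phi\ge 2jN-\sigma+1\ge1$.

The time is
$$
\theta=\big((h+1)\,t(d)+\tau\big)(2L+2)+\sigma .
$$
It is at least 1. For integer $t$ it orders the triples $(t,\tau,\sigma)$ lexicographically, since $\sigma\le2L+1$.

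In a writing piece, the loose scenarios are those of $G$ and the first $\phi$ fillers. In an erasing or closing piece, they are the buffer scenarios of $G$ and the first $\phi$ fillers, except that filler number $\phi$ is not loose when $\sigma<\bar\sigma$.

The set $F_0$ is held by a point of a writing piece with $d=0$ and $\tau=\phi=0$.

**Starting pieces.** These pieces take care of the sets that no main point holds. Their only variables are $a$. Put $\Psi_c=\{\psi_i:i\le h-c\}$.

| Piece | Constraints | Loose | Time |
|---|---|---|---|
| $O$ | $a$ is the indicator of $F_0\cup\Psi\cup\{*\}$ | $F_0$ | $0$ |
| $U_c$, $1\le c<h$ | $\sum_{i\in I}a_i\le c$; $a=1$ on $\Psi_c\cup\{*\}$; $a=0$ on $\Psi\setminus\Psi_c$ | $\Psi_c$ | $-2c$ |
| $U'_c$, $1\le c\le h+1$ | $\sum_{i\in I}a_i\le c$; $a=1$ on $\Psi\cup\{*\}$ | $\Psi_c\cup\{*\}$ | $-2c-1$ |

### 4.3 Exchanges in the Main Pieces

The first lemma says that a sufficient set determines a node, and that giving up a scenario that is not loose lets time advance.

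**Lemma 4.2.** Let a point of a main piece hold a sufficient set $F$.

(a) The vector $d$ is Boolean, and hence an active node. In a writing piece, $F$ contains a scenario of $W_\pi$ for every coordinate. In the other kinds, $F$ meets every cell of $R$.

(b) Suppose that $d^+$ is active, $|F|=h$, and $F$ contains every loose scenario held by the point. Then a main point whose time is larger by at least 1 also holds $F$.

(c) If $|F|=h+1$, then $F-i$ is sufficient for some $i\in F$ that is not loose.

**Proof.** By (P5), either $|F|=h$ or $a$ is the indicator of $F$. In both cases $w(F)\ge h$, so
$$
\rho:=\sum_{i\notin F}w_ia_i=h+\sigma-w(F)\le\sigma .
$$

(a) In a writing piece, the members of $F$ outside $W_\pi$ have total rank at most $K$. Thus $F$ meets at least $h-K$ cells of $W_\pi$ and misses at most $K+1$. It therefore meets a cell for every coordinate, and (P2) makes $d$ Boolean. In the other kinds, each cell of $R$ has $a_0+a_1=1$ and rank $2j+1>\sigma$. Since $\rho\le\sigma$, each such cell meets $F$, and (P3) makes $d$ Boolean.

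(b) Exactly one unit of $a$ lies outside $F$, and $a$ is Boolean outside the pool. This unit is not on a loose scenario, and by (a) it is not on $R$. Three cases remain:

- (i) it lies in the pool, and $\rho$ is an integer with $1\le\rho\le\sigma$;
- (ii) it is on filler $\phi$ in an erasing or closing piece with $\sigma<\bar\sigma$, and $\rho=0$;
- (iii) it is on $f_R$ in a closing piece, and $\rho=\sigma=2j$.

In each case we take the new vector $a$ to be the indicator of $F$ plus one scenario. When that scenario comes from a cell, its label is the one required by (P3). A next filler or buffer cell always exists, because $|F|=h$. In cases (i) and (ii) we keep $d$. Whenever $\tau'\ge\kappa$, the new kind is erasing if $F$ meets the light pool and closing otherwise.

Consider (i) in a writing piece. If $\rho<\sigma$, add the next filler and set $(\tau',\sigma')=(\tau+\rho,\sigma-\rho)$. The segment $G$ is unchanged and the new piece is writing. If $\rho=\sigma$, add the next entry of $\Lambda$, set $\tau'=\tau+\rho$, and let $\sigma'$ be the rank of that entry. The new piece is writing unless $\tau'=\kappa$, in which case $\sigma'=1$.

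Consider (i) or (ii) in an erasing or closing piece. Add the next entry of $\Lambda$ and set $(\tau',\sigma')=(\tau+\rho,\sigma-\rho+1)$. In case (i), $\sigma$ does not increase and $\bar\sigma$ does not decrease. In case (ii), $\phi$ decreases by one, the kind is unchanged, and $\sigma'=\sigma+1\le\bar\sigma$.

In case (iii), $w(F)=h$ and the light pool is empty. Apart from the first $\phi$ fillers, $F$ consists of scenarios of $W_{1-\pi}$ that agree with $d^+$ and scenarios of registers in use at $d^+$. Pass to the node $d^+$ and add the first cell of its target. This gives a point of a writing piece with $\tau'=0$ and $\sigma'$ equal to the rank of that cell.

In every case (P1)–(P6) hold, and $(t,\tau,\sigma)$ increases lexicographically.

(c) We need a member of $F$ that is not loose and has rank at most $\sigma$. In a writing piece, take a member of $W_\pi$. In the other kinds, take filler $\phi$ if $\sigma<\bar\sigma$. If $\sigma=\bar\sigma$, take a member of the light pool in an erasing piece and the flag in a closing piece. $\square$

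We say that a nonempty set $A$ *pins* a piece at time $\theta^*$ if the latest points holding $A$ have time $\theta^*$, all of them lie in that piece, and no member of $A$ is loose there.

**Lemma 4.3.** Let $F$ be a sufficient set held by a main point, and let $\xi$ be a latest point holding $F$. Suppose that the successor of its node $d$ is active. Let $A$ consist of the members of $F$ that are not loose at $\xi$. Then $A$ pins the piece of $\xi$ at time $\theta(\xi)$, and all the latest points holding $A$ have the same vector $a$ as $\xi$.

**Proof.** By Lemma 4.2(b), $a$ is the indicator of $F$, or of $F$ plus one loose scenario. Thus $A$ contains every scenario that is held by $\xi$ and is not loose. Let $\tilde\xi$ hold $A$ and be no earlier than $\xi$. It is a main point, and we mark its data with tildes.

We first show that $\tilde d=d$. Suppose that $\xi$ is in a writing piece. Then $A$ contains a scenario of $W_\pi$ for every coordinate. If $\tilde\pi\ne\pi$, then (P3) gives $\tilde d^+=d$, and (P1) gives $t(\tilde d)=t(d)-1$. This would make $\tilde\xi$ earlier than $\xi$. Hence $\tilde\pi=\pi$, and (P2) gives $\tilde d=d$. In the other kinds, $A$ contains $f_R$ and meets every cell of $R$. The flag forces $\tilde R=R$, and (P3) gives $\tilde d=d$.

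By (P1), the two points now have the same target and parity. Comparing times gives $\tilde\tau\ge\tau$. On the pool we have $\tilde a\ge a$, and all ranks there are positive. So (2) gives $\tilde\tau=\tau$ and $\tilde a=a$ on the pool. In particular, the kinds agree.

In a writing piece, $\tau$ determines $G$ and $\sigma$, and (P5) then determines $\phi$. In the other kinds, $\sigma\le\tilde\sigma\le\bar\sigma$, and (P5) gives $\tilde\phi=\phi-(\tilde\sigma-\sigma)$. If $\tilde\sigma>\sigma$, then filler $\phi$ belongs to $A$ but is not held by $\tilde\xi$, which is impossible. Hence the pieces and the vectors $a$ coincide. $\square$

### 4.4 The Losses

Let $X$ be Balas's extended formulation [2] for the convex hull of the pieces. Its variables are multipliers $\lambda_v\ge0$ with sum one, one for each piece $v$, and vectors $\lambda_v\xi^v$ with $\xi^v$ in piece $v$. It is described by homogenizing the constraints of each piece, and so has polynomial size. The functions
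$$
\theta(x)=\sum_v\lambda_v\theta(\xi^v),\qquad
a_i(x)=\sum_v\lambda_va_i(\xi^v),\qquad
s_i(x)=\sum_{v:\ i\text{ loose in }v}\lambda_va_i(\xi^v)
$$
are linear on $X$. Define
$$
\ell_i(x)=-\theta(x)+M\big(1-a_i(x)\big)-\varepsilon s_i(x)\qquad(i\in J). \tag{3}
$$

To choose the constants, we use Hoffman's bound [8]: the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, and the constant depends only on the constraint matrix. For a rational matrix, one can compute a constant of polynomial bit length that serves for all its row submatrices [18, Chapter 10].

All distances are in the maximum norm. Let $H\ge1$ be such a constant for the constraints of $X$ together with the rows $-a_i$ and $-\theta$. Enlarge $H$ so that $\theta$, $a_i$ and $s_i$ are $H$-Lipschitz. Set
$$
M=H^2+1,\qquad \varepsilon=\frac1{2H^2},\qquad \delta=\frac{\varepsilon}{5H^2(M+2)} .
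$$

Because the losses will be perturbed, we weaken the conditions of Lemma 2.1. An *approximate certificate* is a tuple $(x,m,F,B)$, with $x\in X$ and $\emptyset\ne B\subseteq F\subseteq J$, such that

- $\ell_i(x)\le m+\delta$ for $i\in F$, and $\ell_i(x)\ge m-\delta$ for $i\in J\setminus F$;
- $F$ is sufficient, and $F-i$ is insufficient for every $i\in B$;
- $m\le g(B)+\delta$.

**Lemma 4.4.** Let $(x,m,F,B)$ be an approximate certificate. Suppose that $A\subseteq F$ pins a piece at time $\theta^*$, and that some point of time $\theta^*$ holds $B$. Then:

(a) $F$ contains every loose scenario of that piece which is held by all the latest points holding $A$;

(b) no point of time at least $\theta^*+1$ holds $B$.

**Proof.** Let
$$
Q=\{x'\in X:\ a_i(x')\ge1\ (i\in A),\ \ \theta(x')\ge\theta^*\}.
$$
For $x'\in Q$, every $\xi^v$ with $\lambda_v>0$ holds $A$, and so has time at most $\theta^*$. Hence $Q$ represents exactly the latest points holding $A$. In particular, on $Q$ we have $\theta=\theta^*$ and $s_i=0$ for $i\in A$.

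Let $\Delta$ be the distance from $x$ to $Q$, and let $\alpha=\max_{i\in A}(1-a_i(x))\ge0$. Hoffman's bound gives $\Delta\le H\max\{\alpha,\theta^*-\theta(x)\}$. We claim that
$$
\theta^*-\theta(x)+M\alpha\ge\Delta/H .
$$
This is immediate if $\theta(x)\le\theta^*$. Otherwise $\Delta\le H\alpha$ and $\theta(x)-\theta^*\le H\Delta\le H^2\alpha$, and the claim follows from the choice of $M$.

For $i\in A$ we also have $\varepsilon s_i(x)\le\varepsilon H\Delta=\Delta/(2H)$. The point holding $B$ shows that $g(B)\le-\theta^*$. Consequently,
$$
-\theta^*+\frac{\Delta}{2H}\ \le\ \max_{i\in A}\ell_i(x)\ \le\ m+\delta\ \le\ g(B)+2\delta\ \le\ -\theta^*+2\delta. \tag{4}
$$
Thus $g(B)>-\theta^*-1$, which proves (b).

Inequality (4) also gives $\Delta\le4H\delta$ and $m\ge-\theta^*-\delta$. A scenario $i$ as in (a) has $\ell_i=-\theta^*-\varepsilon$ on $Q$. Since $\ell_i$ is $(M+2)H$-Lipschitz,
$$
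\ell_i(x)\le-\theta^*-\varepsilon+4H^2(M+2)\delta<-\theta^*-2\delta\le m-\delta .
$$
Therefore $i\in F$. $\square$

**Proposition 4.5.** A solution of ITER can be computed in polynomial time from the set $F$ of any approximate certificate.

**Proof.** Since $B\ne\emptyset$, we have $|F|\in\{h,h+1\}$. We first show that
$$
*\in F\quad\Longrightarrow\quad |F|=h. \tag{5}
$$
Suppose that $*\in F$ and $|F|=h+1$. Every $h$-set containing $*$ is sufficient, so $B=\{*\}$. This set pins $O$, and Lemma 4.4(a) gives $F_0\subseteq F$. Then $F-*=F_0$ is sufficient, contrary to $*\in B$.

Next we show that some main point holds $F$. Suppose not. In each case below, the pinned piece has a point holding all of $F$, so Lemma 4.4 applies.

Assume first that $F\cap I\subseteq F_0$. A main point holds $F_0$, so $F\setminus I$ is nonempty. This set pins $O$. Hence $F=F_0+i$ for some $i$, and $B\subseteq F_0$ because $F_0$ is sufficient. A main point then holds $B$, contrary to Lemma 4.4(b).

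Assume now that $F\cap I\not\subseteq F_0$, and let $c=|F\cap I|\ge1$. No starting piece of time greater than $-2c$ has a point holding $F\cap I$. There are three possibilities.

- If $c\ge h$, then $*\notin F$ by (5), and $\Psi_c=\emptyset$. So $F$ pins $U'_c$. Lemma 4.4(a) gives $*\in F$, a contradiction.
- If $c<h$ and $F$ contains some $\psi\in\Psi\setminus\Psi_c$, then $(F\cap I)+\psi$ pins $U'_c$. So $F$ also contains $\Psi_c\cup\{*\}$. This gives $|F|\ge h+2$, a contradiction.
- If $c<h$ and $F\cap\Psi\subseteq\Psi_c$, then $*\in F$, because $(F\cap I)\cup\Psi_c$ is insufficient. So $(F\cap I)\cup\{*\}$ pins $U_c$, and $\Psi_c\subseteq F$. This gives $|F|=h+1$, contrary to (5).

Thus a main point holds $F$. Find a latest such point $\xi$ by solving one LP for each piece. By Lemma 4.2(a), its vector $d$ is an active node.

Suppose that $d^+$ is active. By Lemmas 4.3 and 4.4(a), $F$ contains every loose scenario held by $\xi$. Since $\xi$ is latest, Lemma 4.2(b) forces $|F|=h+1$. By Lemma 4.2(c), $F-i$ is sufficient for some $i$ that is not loose, and therefore $B\subseteq F-i$. Lemma 4.2(b), applied to $F-i$, now gives a point of time at least $\theta(\xi)+1$ that holds $B$. This contradicts Lemma 4.4(b). Hence $d^+$ is not active, and $d$ gives a solution of ITER. $\square$

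### 4.5 The Probabilities

**Proof of Theorem 4.1.** Membership in PLS was shown in Section 2. For hardness, take the least $k$ such that $\beta k$ is an integer, $\beta k\ge h$, and $(1-\beta)k>|J|-h$.

Add $\beta k-h$ *bottom* scenarios of rank 1, with a constant loss at least 1 below all the losses (3) on $X$. Complete the instance to $k$ scenarios with *top* scenarios, whose constant loss is at least 1 above all the losses (3). There is at least one top scenario. Give them rank 1, except for one whose rank is chosen so that $\sum_i(w_i-1)=0$. Put
$$
p_i=\frac{1+\eta'(w_i-1)}{k},\qquad \eta'=\frac{\eta}{1+\sum_i|w_i-1|}.
$$
These are positive probabilities in the required range. The union of the bottom scenarios with a set $F\subseteq J$ has probability
$$
\beta+\frac{|F|-h+\eta'\,(w(F)-|F|)}{k}.
$$
Since $\eta'\,\big|w(F)-|F|\big|<1$, this is at least $\beta$ exactly when $F$ satisfies (1).

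Use Lemma 2.3 to perturb the losses by at most $\delta$ into general position. Let $x$ be a local minimizer of the resulting instance, and take $m,F,B$ from the proof of Lemma 2.1. The value $m$ is the loss of a scenario in $J$. Hence $F$ contains all bottom scenarios and no top scenario, and $B\subseteq J$. It follows that $(x,m,F\cap J,B)$ is an approximate certificate. Proposition 4.5 completes the reduction. $\square$

The freedom in the base of the counter lets us compare this construction with Theorem 3.1.

**Corollary 4.6.** Suppose that for every $r$, a local minimizer can be found in time $O(S^{e(r)})$ for instances in general position of size $S$ with at most $r$ distinct probabilities, where $e(r)=o(r)$. Then, for every $\gamma>0$, ITER can be solved in time $2^{\gamma\nu}$ times a polynomial in the size $|C|$ of its circuit.

**Proof.** We may assume that $e(r)\ge1$. Fix $L$, and take $D=\lceil2^{\nu/L}\rceil$ and $\eta=1$. The ranks are $0,\dots,2L+1$ and at most three further values, so $r\le2L+5$. The construction and decoding take time $O((|C|LD)^b)$ for an absolute constant $b$. The total time is therefore $2^{\nu b\,e(2L+5)/L}$ times a polynomial in $|C|$. Choose $L$ so that $b\,e(2L+5)/L\le\gamma$. $\square$

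If the probabilities need not be nearly uniform, the constraints on the portfolio can be removed as well.

**Corollary 4.7.** With unrestricted probabilities and $\beta$ part of the input, the problem remains PLS-complete for instances in general position whose feasible set is the unit simplex.

**Proof.** After scaling and appending a slack coordinate, the polytope $X$ of Section 4.4 is cut out of the unit simplex by inequalities $c_\mu^Tx\le0$, $\mu=1,\dots,T$. Let $\Gamma\ge1+\max|\ell_i|$, where the maximum is over $i\in J$ and the simplex.

Give $i\in J$ the weight $1+\eta'(w_i-1)$, and let $\omega$ be the total of these weights. Add $T$ scenarios of weight $\omega$, with losses $M'c_\mu^Tx-2\Gamma$. Normalize the weights to probabilities, and let $\beta$ correspond to the weight $T\omega+h$. A set then has probability at least $\beta$ exactly when it contains all the new scenarios and a sufficient subset of $J$. Perturb the losses by at most $\delta/2$ into general position.

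Let $x$ be a local minimizer, with $m,F,B$ as in Lemma 2.1. Since $F$ meets $J$, we have $m\ge-\Gamma$. The new losses are below $-\Gamma$ on $X$. Evaluating LP$(B)$ at points of $X$ therefore shows that $B\cap J\ne\emptyset$ and
$$
m\le g(B\cap J)+\delta/2\le\Gamma,
$$
where $g$ refers to the losses (3) on $X$. As $F$ contains the new scenarios, $c_\mu^Tx\le(3\Gamma+1)/M'$ for all $\mu$. For a suitable $M'$ of polynomial bit length, Hoffman's bound gives $\bar x\in X$ with $|\ell_i(\bar x)-\ell_i(x)|\le\delta/2$ for all $i\in J$. Then $(\bar x,m,F\cap J,B\cap J)$ is an approximate certificate. $\square$

## 5 Numerical Example

The example of [15] has $\beta=0.9$ and 27 equally likely loss vectors, forming the set $\{5,0,-6\}\times\{7,0,-5\}\times\{2,0,-5\}$. Its feasible set is the triangle with vertices $(0,1,0)$, $(17,13,0)/30$, and $(0,33,17)/50$. These data are not in general position, but the stopping test of Section 3 remains valid by Lemma 2.1.

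Start from the CVaR-optimal portfolio reported in [15], for which $F$ omits only $(5,7,2)$. Choose $(0,7,2)$ first. Its LP has the solution $(17,13,0)/30$, at which three scenarios exceed the optimal value $91/30$. Since $24/27<\beta$, the scenario is retained. Choose $(5,7,-5)$ next. The solution is now
$$
x=(119,256,85)/460,\qquad m=981/230\approx4.2652 .
$$
Only $(5,7,2)$ and $(5,7,0)$ exceed $m$, so the procedure stops. This is the value shown in [15] to be globally optimal.

The same portfolio is a local minimizer for $\beta=25/27$, where the 25 scenarios at or below $m$ have probability exactly $\beta$. Now transfer an arbitrarily small probability from one of them to $(5,7,2)$. Those 25 scenarios no longer suffice, and the VaR of $x$ jumps to $2387/460\approx5.1891$. Condition (1) exploits this effect: when $\beta k$ is an integer, small perturbations decide which sets of $\beta k$ scenarios suffice.

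## 6 Conclusion

For data in general position, a local minimizer of the VaR can be found in polynomial time when the number of distinct scenario probabilities is fixed. Without that restriction the problem is PLS-complete, however close the probabilities are to uniform. In particular, no efficiently computable rule for choosing the pieces in the descent procedure of [15] always reaches a local minimizer in polynomially many steps, unless every problem in PLS can be solved in polynomial time.

These are worst-case statements about exact local minimizers at a prescribed confidence level. The losses in the reduction have polynomial bit length but span exponentially different scales. Whether hardness persists for polynomially bounded integer losses, or under random perturbations of inverse polynomial size, remains open.
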